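# Learning Fair Primal-Dual Priors Online: A Tight Trade-off Between Time and Dimension-Free Regret under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware online meta-learning learns a primal-dual pair from which a few Lagrangian steps adapt to each new task. From the second step on, clipping the multipliers can make the post-adaptation loss nonconvex, however small the step size. A projection that enforces fairness at every round has the same effect. We determine the computational cost of competing with the best pair in hindsight in these cases.

Assume strongly convex query losses, smooth support problems, $m$ constraints, $K$ steps of small total length, and an obliviously chosen task sequence. We give a randomized algorithm with average regret $O(\delta)$ that takes time $2^{O(Km/\delta)}\mathrm{poly}(d)$ per round in dimension $d$. Its average violation of strongly convex constraints is $O(\delta\log(1/\delta))$, and with projection it never violates polyhedral constraints. For fixed $K$ and step size, Gap-ETH forces total time $2^{\Omega(m/\delta)}$ on every learner that plays primal-dual pairs, even for quadratic losses and affine constraints. For fixed $m$, the best dimension-free regret that such a learner can guarantee in polynomial time is therefore of order $T/\log T$ over $T$ rounds. Under a noisy-XOR assumption, even polynomial-time learners that output arbitrary models cannot guarantee regret $\mathrm{poly}(d)\,T^{1-c}$.

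## 1 Introduction

A lender that meets a new population each month needs a model that adapts quickly and is fair after it has adapted. Zhao, Chen and Thuraisingham [1] proposed to meta-learn two things for this purpose: an initial model $\theta$ and an initial vector $\lambda$ of fairness multipliers. On each task, their algorithm FFML runs primal-dual gradient steps from $(\theta,\lambda)$.

Their analysis states a logarithmic regret bound and is written for one adaptation step. Their experiments use three or five steps. They close by asking whether fairness can hold at every round, and whether learning is possible in a changing environment.

With one step, the dual update never reaches the model. With two, the model depends on a clipped multiplier $[\lambda+\eta\hat g(w)]_+$, and the loss can have a concave kink. A smaller step size makes the kink shallower but does not remove it. Thus the convexity on which the analysis of online meta-learning rests [2] fails as soon as the multipliers start to respond to the task.

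We ask how well the best primal-dual pair can still be learned, and at what computational cost. Our contributions are as follows.

- **A substitute for convexity.** Under the smoothness, strong convexity and step-size assumptions of Section 5, the post-adaptation loss satisfies the strong convexity inequality with a list of $2^{O(Km)}$ computable vectors in place of the gradient (Theorem 1).
- **An algorithm.** A branching form of meta-gradient descent has dimension-free average regret $O(\delta)$ in time $2^{O(Km/\delta)}\mathrm{poly}(d)$ per round (Theorem 2). It can enforce polyhedral constraints at every round, and its guarantee extends to every sufficiently long interval (Corollary 1). This addresses both closing questions of [1] under these assumptions.
- **A matching lower bound.** Under Gap-ETH, and for fixed $K$ and step size, the exponent $m/\delta$ is optimal among learners that play pairs (Theorem 3). A weaker barrier holds for learners that output arbitrary models, under a noisy-XOR assumption (Theorem 4).

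## 2 Related Work

**Online meta-learning.** Finn et al. [2] prove logarithmic regret by showing that a small smooth adaptation step preserves strong convexity. The fair variants [1, 3] follow this approach. Other work minimizes convex upper bounds on the within-task regret [4, 5], controls a local notion of regret [6], or assumes a global optimization oracle [7]. Training through unrolled solvers is used to learn warm starts [8] and constrained optimizers [9]. We know of no earlier time-regret trade-off against the best initialization of a clipped primal-dual method.

**Online convex optimization with long-term constraints.** This line begins with [10, 11] and now handles adversarial constraints [12, 13, 14]. Its guarantees require convex losses in each round, so they do not cover our problem. Our rule for doubling the weight on violations is a discrete form of the exponential potential of Sinha and Vaze [12].

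**Learning with threshold nonlinearities.** Building experts by guessing when a conservative learner updates is due to Ben-David, Pál and Shalev-Shwartz [15]. Updating on sampled rounds comes from label-efficient prediction [16], and our step sizes come from [17]. The closest tight complexity results concern offline proper learning of margin halfspaces and ReLUs, where the exponent is quadratic in the inverse margin or accuracy [18, 19]. Our Theorem 4 uses the correlation between a ReLU and a parity, as in [20]. The new ingredients here are the branching inequality for unrolled adaptation, a sampling schedule that gives a linear exponent online with no logarithmic loss, and a reduction that matches it.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or operator norms. We write $\mathbb B_r$ for the ball of radius $r$ in $\mathbb R^d$, $\Pi$ for Euclidean projection, and $[\cdot]_+$ for the coordinatewise positive part. A *pair* is a point $z=(\theta,\lambda)$ with $\theta\in\mathbb B_1$, $\lambda\in\mathbb R^m_+$ and $\|\lambda\|\le1$.

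### 3.2 Fairness-Aware Constraints

The main example in [1] bounds the absolute decision boundary covariance [21] between the score and the protected attribute. For a linear model, this is a pair of affine inequalities that the zero model satisfies. It uses no labels, so it can be computed on a batch before that batch is classified. We treat polyhedral constraints of this kind, and also the strongly convex constraints assumed in the analysis of [1].

### 3.3 Settings and Problem Formulation

Task $t$ has a support loss $\hat f_t$, support constraints $\hat g_t:\mathbb R^d\to\mathbb R^m$, a query loss $f_t$, and at most $m$ query constraints $g_{t,i}$ (possibly none). Let $\mathcal L_t(w,\lambda)=\hat f_t(w)+\langle\lambda,\hat g_t(w)\rangle$. Starting from $(w_0,\lambda_0)=z$, adaptation performs $K$ steps of the update in [1]:

$$w_{k+1}=w_k-\eta\nabla_w\mathcal L_t(w_k,\lambda_k),\qquad \lambda_{k+1}=[\lambda_k+\eta\hat g_t(w_{k+1})]_+ .\tag{1}$$

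We consider two output rules.

- The **plain rule** returns $\mathrm{Alg}_t(z)=w_K$.
- The **projected rule** returns $\mathrm{Alg}_t(z)=\Pi_{\mathcal C_t}(w_K)$. Here the task supplies a polyhedron $\mathcal C_t$ that has at most $m$ inequalities and meets $\mathbb B_1$.

The task sequence is arbitrary but fixed in advance. A *proper* learner chooses a pair $z_t$, possibly at random, and then sees task $t$. This is the protocol of [1]. Put $h_t(w)=\max_i[g_{t,i}(w)]_+$, with $h_t=0$ if there are no query constraints. Define

$$\mathrm{Regret}_T(z^*)=\mathbb E\sum_{t=1}^T\big(f_t(\mathrm{Alg}_t(z_t))-f_t(\mathrm{Alg}_t(z^*))\big),\qquad \mathrm{Violation}_T=\mathbb E\sum_{t=1}^Th_t(\mathrm{Alg}_t(z_t)).$$

A pair $z^*$ is *fair* if $h_t(\mathrm{Alg}_t(z^*))=0$ for every $t$. Without query constraints, every pair is fair.

**Remarks.** Violations cannot cancel across rounds. We compare with pairs that are fair on each task because aggregate feasibility alone does not permit sublinear regret and violation, even for linear problems [10]. Upper bounds count arithmetic operations and evaluations of the task functions and their first two derivatives.

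## 4 Methodology

### 4.1 Branching Meta-Gradients

Backpropagation through (1) uses the pattern of clipped multipliers along the learner's own trajectory. A better pair may have a different pattern. We therefore backpropagate through all patterns and ask only that one of the resulting directions be useful.

**Definition 1.** A function $\ell$ on a convex set is *$(B,G,\mu)$-branching* if each point $x$ has a list $V(x)$ of at most $B$ vectors of norm at most $G$ such that, for every $x'$,

$$\ell(x)-\ell(x')\le\max_{v\in V(x)}\langle v,x-x'\rangle-\frac\mu2\|x-x'\|^2 .\tag{2}$$

Strongly convex functions with bounded gradients are branching with $B=1$. A minimum of $B$ such functions is also branching.

### 4.2 The Algorithm

Let $G$ and $\mu$ be the constants of Assumption 2 below, and put $\bar G=7G$, $\bar\mu=\mu/4$ and $\kappa=\bar G^2/\bar\mu$. For fixed $\lambda$, Theorem 1 supplies a list for $f_t\circ\mathrm{Alg}_t(\cdot,\lambda)$ and for each $g_{t,i}\circ\mathrm{Alg}_t(\cdot,\lambda)$. Concatenate these lists and pad them to a common length $B=2^{O(Km)}$.

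The algorithm has one integer parameter $N$, with $2\le N\le\sqrt T$. Let $\Lambda$ be the set of nonnegative points of $(N\sqrt m)^{-1}\mathbb Z^m$ with norm at most 1. By a volume bound, $|\Lambda|\le(O(N))^m$. Set

$$p_n=\frac{N^2}{nT},\qquad M=|\Lambda|\,N B^Ne^{2N},\qquad Z=(7\kappa+2G)\frac TN+8G\sqrt{\frac{T\log M}{2}} .$$

**Algorithm 1.**

- **Step 1.** Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $[0,1]$.
- **Step 2.** An *expert* consists of a point $\lambda\in\Lambda$ and a schedule $(t_1,j_1),\dots,(t_n,j_n)$. Here $0\le n\le N$, $t_1<\dots<t_n$, $\xi_{t_i}\le p_i$ and $j_i\in\{1,\dots,B\}$. Enumerate the experts. If there are more than $M$, stop enumerating and play $(0,0)$ throughout.
- **Step 3.** Each expert starts at $\theta=0$ and recommends $(\theta,\lambda)$. After round $t_i$, it takes the $j_i$-th vector $v$ of that round's list at its current pair and sets
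$$\theta\leftarrow\Pi_{\mathbb B_1}\Big(\theta-\frac{2v}{\bar\mu(i+1)}\Big).$$
- **Step 4.** Start with $\beta=1$. In each round, follow an expert drawn by exponential weights on the losses $(f_t+\beta h_t)\circ\mathrm{Alg}_t$. Once the weight-averaged violation accumulated since the last restart reaches $6Z$, double $\beta$ and restart the weights.

The rates $p_n$ give experts more opportunities for their early updates. This is what avoids a logarithmic loss in the trade-off.

## 5 Analysis

**Assumption 1 (Smooth support problems).** On $\{\|w\|\le2,\ \lambda\ge0,\ \|\lambda\|\le2\}$, the gradient of $\mathcal L_t$ in $(w,\lambda)$ has norm at most $H$. The gradient and the Hessian are both $H$-Lipschitz there.

**Assumption 2 (Strong convexity).** On $\mathbb B_4$, the functions $f_t$ and $g_{t,i}$ are differentiable and $\mu$-strongly convex, with gradients of norm at most $G$. This implies $\mu\le G/4$.

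**Assumption 3 (Short adaptation).** $\tau:=2K\eta H\le\mu/(48G)$.

These are normalized counterparts of the regularity and step-size conditions in [1, 2].

**Theorem 1.** *Under Assumptions 1–3 and either rule, $\mathrm{Alg}_t$ is 2-Lipschitz and takes values in $\mathbb B_4$. For fixed $\lambda$, each of $f_t\circ\mathrm{Alg}_t(\cdot,\lambda)$ and $g_{t,i}\circ\mathrm{Alg}_t(\cdot,\lambda)$ is $(2^{O(Km)},7G,\mu/4)$-branching on $\mathbb B_1$. The lists are computable in time $2^{O(Km)}\mathrm{poly}(d)$. For the plain rule with $K=1$, each list has one element.*

**Theorem 2.** *Under Assumptions 1–3 and either rule, suppose a fair pair exists. Algorithm 1 runs in total time $T\,2^{O(KmN)}\mathrm{poly}(d)$. For every fair $z^*$,*

$$\mathrm{Regret}_T(z^*)=O(\mathcal R),\qquad \mathrm{Violation}_T=O(\mathcal R\log N),\qquad \mathcal R=\frac{G^2}{\mu}\frac TN+G\sqrt{KmNT},$$

*with absolute constants. Under the projected rule, the deployed model also lies in $\mathcal C_t$ at every round.*

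**Corollary 1.** *Under Assumptions 1–3, treat $G$ and $\mu$ as constants and let $\delta\in(0,1/2]$. There is a proper learner with amortized time $2^{O(Km/\delta)}\mathrm{poly}(d)$ per round that has the following guarantee. On every interval $I$, and against every pair that is fair on $I$,*

$$\text{regret}=O\big(\delta|I|+Km/\delta^3\big),\qquad\text{violation}=O\big(\delta\log(1/\delta)\,|I|+Km/\delta^3\big).$$

*For fixed $K$ and $m$, the choice $\delta=Km/\log T$ gives polynomial time, regret $O(T/\log T)$ and violation $O(T\log\log T/\log T)$.*

*Proof.* Take $N=\lceil1/\delta\rceil$ and restart Algorithm 1 every $T_0=KmN^3$ rounds. Then $\mathcal R=O(T_0/N)$ on each complete block inside $I$. The at most two incomplete blocks cost $O(GT_0)$. ∎

For the lower bound we use Gap-ETH [22, 23]. It asserts that, for some constant gap, randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from formulas that are that far from satisfiable.

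**Theorem 3.** *Fix a rational $\eta\in(0,1/2]$. Fix either the plain rule with $K\ge2$ or the projected rule with $K\ge1$. Consider tasks with $\hat f_t=f_t=\frac12\|w-y_t\|^2$, $\|y_t\|=1$, affine $\hat g_t$, and $\mathcal C_t=\{\hat g_t\le0\}$, that satisfy Assumptions 1 and 2 with $H=7$, $G=5$ and $\mu=1$. Measure regret only against pairs whose adapted models lie in $\mathcal C_t$ for all $t$, and place no limit on the learner's violation. There are $c,C>0$, depending only on $K$ and $\eta$, such that the following hold for every fixed $m\ge1$.*

*(a) Under Gap-ETH, no proper learner can, for all small $\delta$ and all $d\le Cm/\delta$, choose a horizon $T$ and guarantee regret at most $\delta T$ in total time $2^{cm/\delta}$.*

*(b) Under Gap-ETH, a proper learner with total time $(dT)^a$ has, for infinitely many $T$, worst-case regret at least $cmT/(2a\log_2T)$. The worst case includes the choice of $d$.*

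*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time proper learner has regret $\mathrm{poly}(d)\,T^{1-\epsilon}$ for any $\epsilon>0$.*

An *improper* learner sees $(\hat f_t,\hat g_t,\mathcal C_t)$, outputs any model in $\mathbb B_4$, and then sees $f_t$.

For such learners we use the following form of the sparse noisy parity assumption (cf. [24]). Fix a hidden uniform $x\in\{\pm1\}^d$. A sample consists of a uniform $k$-subset $Q$ of the coordinates, uniform signs $(\varepsilon_i)_{i\in Q}$, and the label $\prod_{i\in Q}\varepsilon_ix_i$ flipped with probability $\pi$. The *noisy-XOR assumption* says that for every $a$ there are an even $k$ and a $\pi<1/2$ such that $d^a$ samples cannot be distinguished from samples with uniform labels, in polynomial time and with constant advantage.

**Theorem 4.** *Fix $\eta$, $K$ and a rule as in Theorem 3. Under the noisy-XOR assumption, no polynomial-time improper learner has regret $\mathrm{poly}(d)\,T^{1-\epsilon}$ against all pairs, for any $\epsilon>0$. This holds for quadratic losses, one linear support constraint and no query constraints.*

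**Regret Discussion.** Theorem 3 allows arbitrarily small $\eta$, so its instances can satisfy all three assumptions. For fixed $K$ and $\eta$, Corollary 1 and Theorem 3(a) then show that the time needed for average regret $\delta$ is $2^{\Theta(m/\delta)}$, up to $\mathrm{poly}(d)$ and conditionally on Gap-ETH.

The obstacle is computational. Taking $N\approx T^{1/3}$ in Theorem 2 gives dimension-free regret $O(T^{2/3})$ for fixed $K$ and $m$, in superpolynomial time.

The condition on $K$ is also sharp. Consider the plain rule with $K=1$, fixed $m$ and no query constraints. The lists are singletons, so online gradient descent has regret $O(\kappa\log T)$ for each fixed $\lambda$ [25]. Exponential weights over a $1/T$-net of multipliers then gives regret $O(\sqrt{mT\log T})$ in polynomial time.

Proofs of the theorems are in Appendices A–D.

## 6 Conclusion and Future Work

Under the stated assumptions, the best fair primal-dual pair can be learned with vanishing average regret in polynomial time and in any dimension. Under Gap-ETH, the resulting rate $T/\log T$ is optimal for proper learners once adaptation takes two steps or ends in a projection.

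Several questions remain open. We have not determined the optimal dependence on $K$, the best rate for improper learners, or whether the logarithmic factor in the violation bound is necessary. Adaptation that is longer than Assumption 3 allows is also not covered by our algorithm.

## References

1. C. Zhao, F. Chen, B. Thuraisingham. Fairness-aware online meta-learning. KDD 2021.
2. C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML 2019.
3. C. Zhao, F. Mi, X. Wu, K. Jiang, L. Khan, F. Chen. Adaptive fairness-aware online meta-learning for changing environments. KDD 2022.
4. M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS 2019.
5. G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS 2019.
6. Z. Zhuang, Y. Wang, K. Yu, S. Lu. No-regret non-convex online meta-learning. ICASSP 2020.
7. A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.
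8. R. Sambharya, G. Hall, B. Amos, B. Stellato. Learning to warm-start fixed-point optimization algorithms. JMLR 2024.
9. S. Hadou, A. Ribeiro. Unrolled neural networks for constrained optimization. arXiv:2601.17274.
10. S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR 2009.
11. M. Mahdavi, R. Jin, T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR 2012.
12. A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS 2024.
13. K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480.
14. D. Sarkar, A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
15. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
16. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory 2005.
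17. S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
18. I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS 2019.
19. S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS 2021.
20. S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT 2017.
21. M. B. Zafar, I. Valera, M. Gomez Rodriguez, K. Gummadi. Fairness constraints: mechanisms for fair classification. AISTATS 2017.
22. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC 2016.
23. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.
24. M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
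25. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning 2007.
26. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
27. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS 1991.
28. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM 1998.

## A Proof of Theorem 1

We drop the index $t$. Note that $\tau\le1/192$.

**Trajectories.** The computation of $w_K$ consists of $2K-1$ half-steps, of which $K-1$ are dual. Each has the form $z\mapsto z+\eta e(z)$, where $e$ is a signed block of $\nabla\mathcal L$. Dual half-steps are followed by clipping.

Each half-step moves the iterate by at most $\eta H$, so all iterates stay in the region of Assumption 1. Each half-step is $(1+\eta H)$-Lipschitz, so $z\mapsto w_K$ is $e^\tau$-Lipschitz. Projection is nonexpansive. For $w\in\mathbb B_2$ and $w^\circ\in\mathcal C\cap\mathbb B_1$, we have $\|\Pi_{\mathcal C}w\|\le\|w-w^\circ\|+\|w^\circ\|\le4$. This proves the first claim.

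**The output map.** Let $\phi$ be the query loss or a query constraint. Put $\psi=\phi$ for the plain rule and $\psi=\phi\circ\Pi_{\mathcal C}$ for the projected rule. We show that $\psi$ is $(2^{O(m)},6G,\mu)$-branching on $\mathbb B_2$. For the plain rule, the gradient alone suffices.

For the projected rule, let $P$ be the orthogonal projector onto the span of the normals of $\mathcal C$. Let $w,w'\in\mathbb B_2$ and $\Delta=w-w'$. The set $\mathcal C$ is invariant under translation by $\ker P$, so

$$(I-P)(\Pi_{\mathcal C}w-\Pi_{\mathcal C}w')=(I-P)\Delta,\qquad\|P(\Pi_{\mathcal C}w-\Pi_{\mathcal C}w')\|\le\|P\Delta\| .$$

Strong convexity of $\phi$ gives

$$\psi(w)-\psi(w')\le\langle(I-P)\nabla\phi(\Pi_{\mathcal C}w),\Delta\rangle+G\|P\Delta\|+\frac\mu2\|P\Delta\|^2-\frac\mu2\|\Delta\|^2 .$$

Since $\|\Delta\|\le4$ and $\mu\le G/4$, the two middle terms total at most $\frac32G\|P\Delta\|$.

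Let $r\le m$ be the rank of $P$. In an orthonormal basis of its range, let $\mathcal N$ be the points of $r^{-1/2}\mathbb Z^r$ with norm at most $3/2$, with $\mathcal N=\{0\}$ if $r=0$. There are $2^{O(m)}$ such points, and every unit vector in the range is within $1/2$ of one of them. Hence $\|P\Delta\|\le2\max_{u\in\mathcal N}\langle u,\Delta\rangle$. The vectors $(I-P)\nabla\phi(\Pi_{\mathcal C}w)+3Gu$, for $u\in\mathcal N$, therefore form a valid list, and their norms are at most $6G$.

**Unrolling.** Run (1) from $(\theta,\lambda)$ and from $(\theta',\lambda)$. Let $\Delta_j$ be the difference after $j$ half-steps, so that $\|\Delta_j\|\le e^\tau\|\theta-\theta'\|$. For real $a,a'$, we have $[a]_+-[a']_+=s(a-a')$ for some $s\in[0,1]$. Taylor expansion along the first trajectory thus gives

$$\Delta_{j+1}=D_j\big((I+\eta E_j)\Delta_j+r_j\big),\qquad\|E_j\|\le H,\qquad\|r_j\|\le\tfrac12\eta H\|\Delta_j\|^2 .$$

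Here $E_j$ is the Jacobian of the half-step's field on the first trajectory. The matrix $D_j$ is diagonal. Its entries equal 1, except on the dual coordinates of dual half-steps, where they lie in $[0,1]$.

Collect these $(K-1)m$ entries in a vector $D$. Let $J(D)$ be the primal-to-primal block of the ordered product of the matrices $D_j(I+\eta E_j)$. Then

$$w_K-w_K'=J(D)(\theta-\theta')+r,\qquad\|J(D)\|\le e^\tau,\qquad\|r\|\le\tfrac12\tau e^{3\tau}\|\theta-\theta'\|^2\le\tau\|\theta-\theta'\|^2 .$$

Summing the primal half-steps also gives $\|w_K-w_K'-(\theta-\theta')\|\le\tau e^\tau\|\theta-\theta'\|$. In particular, $\|w_K-w'_K\|\ge\frac34\|\theta-\theta'\|$.

The matrix $J(D)$ is affine in each entry of $D$ separately. Any linear functional of it is therefore maximized over the cube at some $D\in\{0,1\}^{(K-1)m}$. With $V(w_K)$ the list for $\psi$, we obtain

$$\psi(w_K)-\psi(w'_K)\le\max_{v\in V(w_K),\ D\in\{0,1\}^{(K-1)m}}\langle J(D)^\top v,\theta-\theta'\rangle+\Big(6G\tau-\frac{9\mu}{32}\Big)\|\theta-\theta'\|^2 .$$

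By Assumption 3, the last coefficient is at most $-\mu/8$. The vectors $J(D)^\top v$ have norm at most $7G$, and they depend only on the first trajectory. Each is computable by backpropagation, and $\Pi_{\mathcal C}$ is computable by enumerating active sets. For the plain rule with $K=1$, there is only one choice of $v$ and $D$. ∎

## B Proof of Theorem 2

**Number of experts.** For each $\lambda$, the expected number of schedules is at most

$$\sum_{n=0}^N\binom TnB^n\prod_{i=1}^np_i\le B^N\sum_{n\ge0}\Big(\frac{N^n}{n!}\Big)^2\le B^Ne^{2N}.$$

By Markov's inequality, the cap $M$ is exceeded with probability at most $1/N$. Prefixes of schedules are schedules, so depth-first search enumerates them. Since $\log M=O(KmN)$, the time bound follows.

**Lemma 1.** *Fix a pair $z^*$. With probability at least $1-1/N$, some expert has recommendations $z_t^\circ$ satisfying*

$$\sum_{t=1}^T\max_{\phi\in\{f_t,g_{t,1},g_{t,2},\dots\}}\big[\phi(\mathrm{Alg}_t(z_t^\circ))-\phi(\mathrm{Alg}_t(z^*))\big]_+\le(7\kappa+2G)\frac TN .$$

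*Proof.* Round $\lambda^*$ down to $\lambda^\circ\in\Lambda$. This moves it by at most $1/N$, so it changes each objective by at most $2G/N$ per round. It remains to compare with $(\theta^*,\lambda^\circ)$.

We construct an expert with multiplier $\lambda^\circ$. In round $t$, let $e_t$ be its largest excess over $(\theta^*,\lambda^\circ)$ among the objectives. Let $n_t$ be one plus its number of earlier updates. The expert updates exactly when $e_t>2\kappa/N$ and $\xi_t\le p_{n_t}$. It uses the vector that attains the maximum in (2) for the objective attaining $e_t$.

Let $\Phi_n=\|\theta-\theta^*\|^2$ just before the $n$-th update, and let $e^{(n)}$ be the excess at that update. With $\gamma_n=2/(\bar\mu(n+1))$, inequality (2) gives

$$\Phi_{n+1}\le(1-\bar\mu\gamma_n)\Phi_n-2\gamma_ne^{(n)}+\gamma_n^2\bar G^2 .$$

Multiply by $\bar\mu n(n+1)/4$ and sum to obtain

$$\frac{\bar\mu}4n(n+1)\Phi_{n+1}+\sum_{i=1}^ni\,e^{(i)}\le n\kappa .\tag{3}$$

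If there were $N$ updates, the sum would exceed $(N+1)\kappa$, contradicting (3). So there are fewer than $N$ updates, and the schedule is admissible. Inequality (3) and $\Phi_1\le1$ also give $\Phi_n\le4\bar G^2/(\bar\mu^2n)$. By (2), $e_t\le\bar G\sqrt{\Phi_{n_t}}\le2\kappa/\sqrt{n_t}$.

Put $c_t=e_t\mathbf 1\{e_t>2\kappa/N\}$ and $Y_t=c_t\mathbf 1\{\xi_t\le p_{n_t}\}/p_{n_t}$. Both $c_t$ and $n_t$ are determined by $\xi_1,\dots,\xi_{t-1}$, so $Y_t$ has conditional mean $c_t$. Moreover,

$$0\le Y_t\le y:=\frac{2\kappa T}{N^{3/2}},\qquad\sum_tY_t=\frac T{N^2}\sum_ii\,e^{(i)}\le\frac{\kappa T}N .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(c_s/2-Y_s)/y\big)$ is a supermartingale. With probability at least $1-1/N$, therefore,

$$\sum_tc_t\le2\sum_tY_t+2y\log N\le\frac{5\kappa T}N ,$$

where we used $\log N/\sqrt N\le2/e$. The rounds below the threshold add at most $2\kappa T/N$. ∎

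**Aggregation.** We use the following standard bound [26, Theorem 2.2]. Suppose there are at most $M$ experts, and each round's losses lie in an interval of length $L$. Exponential weights with rate $L^{-1}\sqrt{8\log M/T}$ has regret at most $L\sqrt{T\log M/2}$ over any number of rounds up to $T$.

The function $f_t$ varies by at most $8G$ on $\mathbb B_4$. Since a fair pair exists, $0\le h_t\le8G$ there. We may thus take $L=16G\beta$, and the regret between restarts is at most $2\beta Z$.

Fix a fair $z^*$. Suppose that the cap is not exceeded and that Lemma 1 applies. Its expert has total violation at most $Z$ and regret at most $Z$.

Number the epochs between restarts $j=0,\dots,J$, so that $\beta=2^j$ in epoch $j$. Let $R_j$ be the weight-averaged query loss in that epoch minus the expert's query loss. Let $V_j$ be the weight-averaged violation. Then

$$R_j+2^jV_j\le2^jZ+2\cdot2^jZ=3\cdot2^jZ .$$

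A completed epoch has $V_j\ge6Z$, and hence $R_j\le-3\cdot2^jZ$. The last epoch has $R_J\le3\cdot2^JZ$. Summing gives $\sum_jR_j\le3Z$, so the regret against $z^*$ is at most $4Z$.

For a completed epoch, $R_j\ge-8GT$ and $Z\ge2GT/N$ imply $2^j\le2N$. Thus $J=O(\log N)$. Each $V_j$ is at most $6Z+8G$, so the total violation is $O(Z\log N)$.

The two exceptional events have total probability at most $2/N$. They add at most $16GT/N$ to either expectation. Finally, $Z=O(\mathcal R)$. ∎

## C Proof of Theorem 3

We use the following consequence of Gap-ETH and the linear-size gap-preserving reductions of [27]. There are constants $\varrho,\zeta,c_0>0$ such that no randomized $O(2^{c_0n})$-time algorithm finds, with probability $2/3$, a cut within $\zeta n$ of the maximum in every $n$-vertex graph of maximum degree $\varrho$. For suitable constants, the same approximation problem is NP-hard [27, 28].

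Below, constants depend only on $K,\eta,\varrho,\zeta$, and $n$ is at least a large constant times $m$. Square roots may be rounded to polynomially many bits, because all quantities are Lipschitz in the task data.

**Vectors.** Greedily colour the graph with $\varrho+1$ colours. After adding at most $(\varrho+1)m$ isolated vertices, which we include in $n$, we can partition the vertices into independent sets of size $m$. Call these sets *blocks*.

Create one coordinate for each edge, and $\varrho-\deg(j)$ private coordinates for each vertex $j$. Thus $d\le\varrho n$. Let $a_j$ have entries $\pm\varrho^{-1/2}$ on the coordinates belonging to $j$, with opposite signs for the two endpoints of each edge. The vectors in a block are orthonormal. Each coordinate belongs to at most two vertices, so

$$\sum_j\langle a_j,\theta\rangle^2\le2\|\theta\|^2 .\tag{4}$$

For $x\in\{\pm1\}^n$, put $W(x)=\|\sum_jx_ja_j\|^2$. Then $W(x)=4\,\mathrm{cut}(x)/\varrho+\text{const}$ and $W(x)\le2n$. Also $|\langle a_i,\sum_jx_ja_j\rangle|\le2$ for every $i$.

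**Tasks.** Choose a uniform block. Let $A$ be the matrix whose rows are its vectors, multiplied by one uniform sign. Independently, choose $\sigma=+1$ with a probability $\omega$ fixed below, and $\sigma=-1$ otherwise. With $q=A^\top\mathbf 1/\sqrt m$, set

$$f=\hat f=\tfrac12\|w+\sigma q\|^2,\qquad\hat g(w)=Aw+b_\sigma\mathbf 1/\sqrt m,\qquad b_+=\eta,\quad b_-=-2 .$$

These tasks have the stated constants, and $-\eta q\in\mathcal C\cap\mathbb B_1$.

**Dynamics.** For row $i$, write $u_k=\sqrt m(Aw_k)_i$ and $\nu_k=\sqrt m(\lambda_k)_i$. The rows evolve separately:

$$u_{k+1}=(1-\eta)u_k-\eta\sigma-\eta\nu_k,\qquad\nu_{k+1}=[\nu_k+\eta(u_{k+1}+b_\sigma)]_+ .$$

Put $\gamma=(1-\eta)^K$ and

$$S_\sigma(u_0,\nu_0)=\eta\sum_{k=0}^{K-1}(1-\eta)^{K-1-k}\nu_k ,$$

adding $[u_K+b_\sigma]_+$ under the projected rule. This function is independent of $m$ and $n$. It is $L$-Lipschitz for some constant $L$, and it satisfies $S_\sigma(u,\nu)\ge\eta\gamma\nu$.

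From now on, write $u=\sqrt mA\theta$, $\nu=\sqrt m\lambda$ and $S_i=S_\sigma(u_i,\nu_i)$. Then $\mathrm{Alg}(z)+\sigma q=\gamma(\theta+\sigma q)-A^\top S/\sqrt m$, so

$$f(\mathrm{Alg}(z))=\frac{\gamma^2}2\|\theta+\sigma q\|^2+\frac1m\sum_{i=1}^m\Big(-\sigma\gamma S_i-\gamma u_iS_i+\frac{S_i^2}2\Big).\tag{5}$$

We claim that there are constants $r>0$ and $s\in(0,\gamma]$ such that, for scalar $|u|\le r$ and $\nu=0$,

$$S_-(u,0)=0,\qquad S_+(u,0)=s[u]_+ ,\tag{6}$$

and the output satisfies the row's constraint. There are three cases.

- If $\sigma=-1$, all iterates are at most 1, so the multiplier stays zero.
- If $\sigma=+1$ and $K=1$, the rule is the projected one. The first iterate plus $b_+$ equals $(1-\eta)u$, so $s=1-\eta$.
- If $\sigma=+1$ and $K\ge2$, the first multiplier is $\eta(1-\eta)[u]_+$. At $u=0$, the $k$-th iterate plus $b_+$ equals $(1-\eta)^k-1+\eta$, which is negative for $k\ge2$. By continuity, for small $|u|$ the later multipliers vanish and the projection is inactive. This gives $s=\eta^2(1-\eta)^{K-1}$.

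Lipschitz continuity extends (6) to the global bound

$$S_+(u,\nu)\le s[u]_++L\nu+(L/r)u^2 .\tag{7}$$

**Expected loss.** Choose $\omega\in(0,1)$ so that $\omega L=(1-\omega)\eta\gamma$. Let $F(z)=\mathbb E f(\mathrm{Alg}(z))-\gamma^2/2$, and put $\alpha=\omega s\sqrt m/(2n)$.

In (5), use $-\gamma u_iS_i+S_i^2/2\ge-u_i^2/2$, the bound (7), and $S_-\ge\eta\gamma\nu$. The terms in $\nu$ cancel by the choice of $\omega$. Averaging over the block and its sign, and using (4), gives

$$F(\theta,\lambda)\ge\Big(\frac{\gamma^2}2-\frac{C_1m}n\Big)\|\theta\|^2-\gamma\alpha\sum_j|\langle a_j,\theta\rangle| .$$

Let $x_j(\theta)$ be the sign of $\langle a_j,\theta\rangle$, with ties broken arbitrarily. The last sum is at most $\|\theta\|\sqrt{W(x(\theta))}$. Minimizing the resulting quadratic in $\|\theta\|$ and using $W\le2n$, we find that every pair satisfies

$$F(\theta,\lambda)\ge-\frac{\alpha^2}2\big(W(x(\theta))+C_2m\big).\tag{8}$$

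Now let $x^*$ maximize $W$. Put $\theta^*=(\alpha/\gamma)\sum_jx_j^*a_j$ and $z^*=(\theta^*,0)$. Then $\|\theta^*\|=O(\sqrt{m/n})\le1$, and on every task $|u_i|=O(m/n)\le r$. So (6) applies, and $z^*$ satisfies every task's constraints after adaptation. Since $s\le\gamma$, we have $-\gamma u_iS_i+S_i^2/2\le0$. Hence

$$F(z^*)\le\frac{\gamma^2}2\|\theta^*\|^2-\gamma\alpha\sum_j|\langle a_j,\theta^*\rangle|\le-\frac{\alpha^2}2W(x^*).\tag{9}$$

**Rounding.** Give the learner independent tasks from this distribution, and output the best of the cuts $x(\theta_t)$. The pair $z_t$ is independent of task $t$. Regret at most $\delta T$ therefore implies $\mathbb E\,T^{-1}\sum_tF(z_t)\le F(z^*)+\delta$. By (8) and (9),

$$\mathbb E\Big[W(x^*)-\max_tW(x(\theta_t))\Big]\le\frac{8n^2\delta}{\omega^2s^2m}+C_2m .$$

Take $\delta=c_1m/n$ with $c_1$ sufficiently small. By Markov's inequality, the output solves the cut approximation problem with probability at least $2/3$. The dimension is at most $\varrho c_1m/\delta$. Total time $2^{cm/\delta}=2^{cn/c_1}$, with polynomial overhead, contradicts Gap-ETH when $c<c_0c_1/2$. This proves (a).

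For (b), suppose the regret is below the stated bound for all large $T$. Given $\delta$, choose $T=\lceil2^{cm/(2a\delta)}\rceil$. The regret is at most $\delta T$, and for small $\delta$ the time is at most $2^{cm/\delta}$. This contradicts (a).

For (c), regret $\mathrm{poly}(d)\,T^{1-\epsilon}$ falls below $c_1mT/n$ at a horizon polynomial in $n$. The reduction then solves an NP-hard problem in randomized polynomial time. ∎

## D Proof of Theorem 4

Suppose that a learner has regret at most $d^bT^{1-\epsilon}$. Put $T=\lceil d^{(b+2)/\epsilon}\rceil$, so that its average regret is at most $d^{-2}$. Choose $k$ and $\pi$ for which $d^3T$ samples are hard to distinguish.

For independent uniform signs $r_1,\dots,r_k$ and even $k$,

$$\chi:=\mathbb E\Big[\prod_ir_i\,\Big[\sum_ir_i\Big]_+\Big]=2^{-k}\sum_{j=0}^k(-1)^j\binom kj[k-2j]_+=\pm2^{1-k}\binom{k-2}{k/2-1}\ne0 .$$

The last equality holds because the second difference of $j\mapsto[k-2j]_+$ is nonzero at exactly one point, where it equals 2.

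Turn a sample $(Q,\varepsilon,y)$ into a task by setting $a=k^{-1/2}\sum_{i\in Q}\varepsilon_i\mathbf e_i$ and

$$\hat f=\tfrac12\|w\|^2,\qquad\hat g=\langle a,w\rangle,\qquad\mathcal C=\{\hat g\le0\},\qquad f=\tfrac12\|w+\operatorname{sign}(\chi)\,y\,a\|^2 .$$

From $(\theta,0)$, the dynamics along $a$ are positively homogeneous. No correction occurs when $\langle a,\theta\rangle\le0$. When $\langle a,\theta\rangle>0$, a strictly positive correction comes from $\lambda_1$ or from the projection. Hence

$$\mathrm{Alg}(\theta,0)=(1-\eta)^K\theta-s[\langle a,\theta\rangle]_+\,a$$

for some $s>0$ that depends only on $K$, $\eta$ and the rule.

Suppose the labels are noisy parities of $x$, and take $\theta=\alpha x$ with $\alpha>0$. Then $\mathbb E[y\langle a,\theta\rangle]=0$, and the expected query loss is at most

$$\frac12+\frac{(1+s)^2\alpha^2d}2-\frac{s(1-2\pi)|\chi|}{\sqrt k}\,\alpha .$$

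The minimizing $\alpha$ is of order $1/d$, so $\theta\in\mathbb B_1$ for large $d$. The minimum is $\frac12-c'/d$ for a constant $c'>0$. The learner's expected average loss is therefore at most $\frac12-c'/(2d)$ for large $d$.

Suppose instead that the labels are uniform. The learner's output $w$ is independent of the current label, so its expected loss is $\frac12+\frac12\mathbb E\|w\|^2\ge\frac12$.

Run the learner $d^3$ times on fresh samples. The runs are independent given $x$, and all losses are bounded. By Hoeffding's inequality, their average estimates the expected average loss to within $o(1/d)$ with probability tending to one. This distinguishes the two cases in polynomial time, contradicting the assumption. ∎
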